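\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\spt}{\operatorname{supp}}
\newtheorem{remark}[theorem]{Remark}

\title{From least squares to $\ell_1$ minimization: how often can the set of declared outliers change?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inf-convolution of the $\ell_1$ norm and the squared $\ell_2$ norm defines a regression estimator, Huber's, which moves from least squares to $\ell_1$ minimization as its threshold decreases. We count the linear pieces of this path, each of which declares its own signed set of outliers. For $k$ outliers, no noise, and a restricted isometry constant $\delta<2\sqrt2-2$ of order $2k$, the largest possible number is $2^{\mu k+O(\log^2k)}$, where $\mu=\delta^2/(4(1-\delta))$. The proof also determines the worst case of the Lasso path with $\ell$ variables and a Gram matrix of any fixed condition number $\chi$. It is $2^{\theta^2\ell+O(\log^2\ell)}$, where $\theta=(\chi-1)/(\chi+1)$. The leverage constants, which govern the breakdown point, give no such control: one outlier can produce exponentially many pieces. Superpolynomial paths also occur for Gaussian designs.
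\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{FROM LEAST SQUARES TO $\ell_1$ MINIMIZATION}{FROM LEAST SQUARES TO $\ell_1$ MINIMIZATION}

\section{Introduction}
We are concerned with the estimation of $f\in\RR^p$ from $n>p$ observations
\[
y=Xf+z+e,
\]
where the design $X$ has full column rank, $z$ is noise, and $e$ is a sparse vector of outliers. Least squares handles $z$ well, and $\ell_1$ minimization handles $e$ well. To obtain both properties, Flores and Brice\~no-Arias \cite{FB} study the problem
\begin{equation}\label{P:main}
\begin{array}{cl}
\min\limits_{(g,b,s)\in\RR^p\times\RR^n\times\RR^n}&\sigma\|s\|_1+\frac12\|b\|_2^2\\
\text{s.t.}&y=Xg+b+s.
\end{array}
\end{equation}
The first component of a solution $(\hat g,\hat b,\hat s)$ is their $\ell_1\square\ell_2$ estimator, which coincides with the M-estimator of Huber \cite{Huber,SO}. It is the least squares estimator for large $\sigma$ and approaches $\ell_1$ minimization as $\sigma\to0$. Observation $i$ is \emph{flagged} as an outlier when $\hat s_i\ne0$, that is, when its residual exceeds $\sigma$ in modulus.

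In \cite{FB} the parameter $\sigma$ is read as the level above which a residual is significant. This suggests that lowering $\sigma$ should lengthen the list of flagged observations in an orderly way, at least when $z=0$ and $\ell_1$ minimization recovers $f$ exactly. We ask how far this is true. \emph{Under the conditions for exact recovery, how many times can the list change between least squares and $\ell_1$ minimization?}

The solution depends on $\sigma$ in a piecewise affine way \cite{Clark}, a fact on which several finite algorithms are based \cite{CO,MN}. Our question is thus about the number of pieces, which is also the number of steps of a method that follows the path exactly. For the Lasso and for support vector machines, exponentially long paths were constructed in \cite{MY,GJM}, with no restriction on the conditioning of the data. At the other extreme, the Lasso path is short when the columns are sufficiently incoherent \cite{DT}. The usual hypotheses of sparse recovery lie between these cases. We know of no earlier superpolynomial example under those hypotheses, and of no sharp upper bound.

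Two kinds of recovery conditions are compared in \cite{FB}, and they lead to different answers. Suppose first that the restricted isometry constant of order $2k$ is at most a fixed $\delta<2\sqrt2-2$. We prove that the largest number $\nu^*(k,\delta)$ of pieces that $k$ outliers can produce without noise, over all $n$ and $p$, satisfies
\begin{equation}\label{E:answer}
\log_2\nu^*(k,\delta)=\frac{\delta^2}{4(1-\delta)}\,k+O(\log^2k).
\end{equation}
On the way we find the exact exponential rate for the Lasso at every condition number. Suppose instead that only the leverage constants are known to be good. Then a single outlier can produce $2^{cn}$ pieces. Finally, long paths do not require a specially built design: a Gaussian design with $p=\lfloor n^{1/12}\rfloor$ admits, with high probability, a correctable contamination with $2^{n^c}$ pieces.

Section~\ref{S:lasso} relates the problem to the Lasso and recalls earlier results. The upper bounds are proved in Section~\ref{S:upper}, and the matching examples are built in Section~\ref{S:lower}. Section~\ref{S:gauss} treats Gaussian designs, using a lemma proved in the Appendix. Section~\ref{S:conclusions} discusses the scope of the results.

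\subsection{Notation and preliminaries}
The rows of $X$ are $x_i^\top$, $i\in N=\{1,\dots,n\}$, and $H=X(X^\top X)^{-1}X^\top$ is the hat matrix. Index sets in subscripts select entries or rows, and $\|v\|_{q,U}=\|v_U\|_q$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $\one$ for a vector of ones, $\one_U$ for the indicator of $U$, and $a^\pm=\max\{\pm a,0\}$. The letter $C$ denotes absolute constants. Soft thresholding is the map $P_\sigma(w)_i=(w_i-\sigma)^+-(-w_i-\sigma)^+$.

By \cite[Lemma 4.3]{FB}, a feasible triple solves \eqref{P:main} if and only if
\begin{equation}\label{E:opt}
X^\top b=0\quad\text{and}\quad b\in\sigma\,\partial\|\cdot\|_1(s).
\end{equation}
The inclusion says that $\|b\|_\infty\le\sigma$ and that $b_i=\sigma\operatorname{sign}s_i$ whenever $s_i\ne0$. Equivalently, $s=P_\sigma(s+b)$.

The vector $\hat b(\sigma)$ is unique. We denote by $\nu(X,y)$ its number of \emph{pieces}, the maximal subintervals of $]0,+\infty[$ on which it is affine. The functions $\sigma\pm\hat b_i$ are nonnegative, so
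\begin{equation}\label{E:const}
\{i\mid|\hat b_i(\sigma)|=\sigma\}\ \text{ is constant in the interior of each piece.}
\end{equation}
Counting with $\hat b$ rather than $\hat g$ makes little difference. Our upper bounds hold for the whole triple, and each affine piece of $\hat g$ yields at most $2n+1$ pieces of the clipped residual $\hat b$.

\section{Connections with the Lasso path}\label{S:lasso}
Eliminating $g$ and $b$ from \eqref{P:main}, as in \cite[Section 5]{FB}, leaves
\begin{equation}\label{P:s}
\min_{s\in\RR^n}\ \sigma\|s\|_1+\tfrac12(s-y)^\top(I-H)(s-y).
\end{equation}
This is a Lasso problem for any matrix $F$ with orthonormal rows and $\ker F=\operatorname{ran}X$, since $F^\top F=I-H$. The restricted isometry constants \cite{CT} of $F$ are
\[
\delta_q(X)=\max_{|U|\le q}\|H_{UU}\|=\max_{|U|\le q}\ \max_{g\ne0}\frac{\|Xg\|_{2,U}^2}{\|Xg\|_2^2}.
\]
With $\delta\in\,]0,1[$ we associate
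\begin{equation}\label{E:params}
\theta=\frac{\delta}{2-\delta},\qquad\mu=\frac{\theta^2}{1-\theta^2}=\frac{\delta^2}{4(1-\delta)}.
\end{equation}
If $\delta_{2k}(X)\le\delta$, the principal submatrices of $(1+\theta)(I-H)$ of order at most $2k$ have their spectrum in $[1-\theta,1+\theta]$. The conditions $\mu<1$, $\delta<2\sqrt2-2$ and $\theta<1/\sqrt2$ are equivalent. The last one is the sharp restricted isometry condition of order $2k$ for exact recovery \cite{CZ}.

The analysis in \cite{FB} rests instead on the leverage constants
\[
c_k(X)=\min_{|M|=k}\ \min_{g\ne0}\frac{\|Xg\|_{1,N\setminus M}}{\|Xg\|_1},\qquad m(X)=\max\{k\mid c_k(X)>1/2\}.
\]
All $k$-sparse errors are corrected by $\ell_1$ minimization exactly when $k\le m(X)$ \cite[Theorem 3.6]{FB}. If $\|v\|_{2,U}^2\le\omega\|v\|_2^2$ whenever $|U|\le2k$, then the entries of $v$ other than the $2k$ largest are bounded by $\sqrt{\omega/(2k)}\|v\|_2$. Hence
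\begin{equation}\label{E:spread}
\|v\|_1\ge(1-\omega)\sqrt{2k/\omega}\,\|v\|_2,\qquad\|v\|_{1,M}\le\sqrt{k\omega}\,\|v\|_2\quad(|M|\le k).
\end{equation}
In particular, a small $\delta_{2k}(X)$ forces $c_k(X)$ to be close to $1$.

Much of our work concerns the strongly convex counterpart of \eqref{P:s}. For a positive definite matrix $G$ of order $\ell$, a vector $e\in\RR^\ell$ and $\sigma\ge0$, consider
\begin{equation}\label{P:lasso}
\min_{s\in\RR^\ell}\ \sigma\|s\|_1+\tfrac12(s-e)^\top G(s-e).
\end{equation}
Every Lasso problem with linearly independent columns has this form. The solution $s(\sigma)$ is unique and continuous in $(e,\sigma)$. With $K=G^{-1}$ and $b=G(e-s)$, it is characterized by
\begin{equation}\label{E:system}
e=Kb+s,\qquad b\in\sigma\,\partial\|\cdot\|_1(s).
\end{equation}
Multiplying $G$ by a positive constant only rescales $\sigma$. Multiplying $K$ and $e$ by the same positive constant leaves $b(\sigma)$ unchanged.

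Once the sign vector of $s$ is prescribed, \eqref{E:system} defines a convex set of triples $(\sigma,b,s)$. Each sign vector therefore occurs on an interval of values $\sigma>0$, on which $s$ is affine. The closures of the nondegenerate intervals will be called \emph{cells}. The number $\nu(G,e)$ of pieces is at most the number of cells, and \eqref{E:const} holds here too.

\begin{theorem}[Mairal and Yu \cite{MY}, Theorem 1]\label{T:MY}
The worst-case number of pieces of a Lasso path with $\ell$ variables is $(3^\ell+1)/2$.
\end{theorem}

Their example is built by appending columns of rapidly decreasing size. Li and Singer \cite{LS} show that a random perturbation of the design makes the number of pieces polynomial. Donoho and Tsaig \cite{DT} show that a $k$-sparse vector is reached in $k$ steps when the normalized columns have coherence below $1/(2k-1)$. These results do not decide the worst case when, for instance, all eigenvalues of $G$ lie in $[0.9,1.1]$.

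\section{Upper bounds on the number of pieces}\label{S:upper}
We begin with \eqref{P:lasso}, assuming that $\|I-G\|\le\theta<1$. Put $w=s+b$, so that $s=P_\sigma(w)$. Given $\sigma^*\ge0$ and $t\ne0$ with $\sigma^*+t\ge0$, define the secants
\[
u(t)=\frac{s(\sigma^*+t)-s(\sigma^*)}{t},\qquad v(t)=\frac{w(\sigma^*+t)-w(\sigma^*)}{t}=(I-G)u(t).
\]
Scalar soft thresholding is $1$-Lipschitz in its argument and in its threshold. Thus
\begin{equation}\label{E:basic}
\|v\|_2\le\theta\|u\|_2,\qquad|u_i|\le|v_i|+1.
\end{equation}
It follows that $\|u\|_2\le\sqrt\ell/(1-\theta)$. Fix $\Gamma\ge\sqrt\ell/(1-\theta)$. Then $|v_i|+1\le\Gamma$, so the $2\ell$ \emph{margins}
\[
\pi_{i,\tau}(\sigma)=\tau w_i(\sigma)-\sigma,\qquad1\le i\le\ell,\quad\tau=\pm1,
\]
are $\Gamma$-Lipschitz. The set of positive margins determines the sign vector of $s$.

The proof has three steps. First, only about $\theta^2\ell$ margins can be close to zero at two distant thresholds. Second, among polynomially many consecutive intervals there are two to which this applies. Third, repeated subdivision reaches an interval in which only about $\theta^2\ell$ margins change sign. We shall use twice the Cauchy--Schwarz inequality
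\begin{equation}\label{E:CS}
\sqrt{a^2+\beta^2}\ge\theta a+\sqrt{1-\theta^2}\,\beta .
\end{equation}

\begin{lemma}\label{L:few}
Let $\eta=1/(4\ell)$. At most $\theta^2\ell+1$ margins have modulus at most $\eta|t|$ at both $\sigma^*$ and $\sigma^*+t$.
\end{lemma}
\begin{proof}
If $\pi_{i,\tau}$ is such a margin, then $|\tau v_i-1|\le2\eta$. Moreover $|u_i|\le2\eta$, because $|s_i|=(|w_i|-\sigma)^+\le|\pi_{i,\tau}|$ at every $\sigma$. The first inequality shows that these margins have distinct indices $i$. Let $j$ be their number, and let $a$ be the Euclidean norm of $v$ on the other $\ell-j$ indices. Then
\[
\|v\|_2\ge\sqrt{a^2+j}-2\eta\sqrt\ell,\qquad\|u\|_2\le a+\sqrt{\ell-j}+2\eta\sqrt\ell .
\]
From \eqref{E:basic} and \eqref{E:CS} we obtain
\[
\sqrt{(1-\theta^2)j}-\theta\sqrt{\ell-j}\le4\eta\sqrt\ell .
\]
Multiplying by $\sqrt{(1-\theta^2)j}+\theta\sqrt{\ell-j}$, which is at most $\sqrt\ell$, gives $j-\theta^2\ell\le4\eta\ell=1$.
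\end{proof}

The derivative of the path may change exponentially often. Its secants from a fixed point, however, have small total variation.

\begin{lemma}\label{L:secant}
Let $\Psi(t)=\sum_{i,\tau}\min\{\Gamma,|\pi_{i,\tau}(\sigma^*)|/|t|\}$, a monotone function of $|t|$ with values in $[0,2\ell\Gamma]$. If $t$ and $t'$ have the same sign, then
\[
(1-\theta)\|u(t)-u(t')\|_2\le|\Psi(t)-\Psi(t')|.
\]
\end{lemma}
\begin{proof}
Define $\phi_t(v)=\big(P_{\sigma^*+t}(w(\sigma^*)+tv)-s(\sigma^*)\big)/t$. This map is nonexpansive, and $u(t)=\phi_t(v(t))$. Writing $a_{i,\tau}=\pi_{i,\tau}(\sigma^*)/|t|$ and $\beta_{i,\tau}=\operatorname{sign}(t)(\tau v_i-1)$, we have
\[
\phi_t(v)_i=\operatorname{sign}(t)\sum_{\tau=\pm1}\tau\big[(a_{i,\tau}+\beta_{i,\tau})^+-a_{i,\tau}^+\big].
\]
For $|\beta|\le\Gamma$, the function $a\mapsto(a+\beta)^+-a^+$ is $1$-Lipschitz and is constant on each side of $[-\Gamma,\Gamma]$. All the terms of $\Psi$ vary in the same direction, so
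\[
\|\phi_t(v(t'))-\phi_{t'}(v(t'))\|_1\le|\Psi(t)-\Psi(t')|.
\]
Therefore $\|u(t)-u(t')\|_2\le\|v(t)-v(t')\|_2+|\Psi(t)-\Psi(t')|$. The first term on the right is at most $\theta\|u(t)-u(t')\|_2$.
\end{proof}

For an interval $J$, let $\cZ(J)$ be the set of margins that vanish somewhere in $J$.

\begin{lemma}\label{L:two}
Let $R=\lceil6\ell\Gamma/((1-\theta)\eta)\rceil$. Among any $4R+1$ consecutive compact intervals of positive length in $[0,+\infty[$, there are two, $J'$ and $J''$, such that
\[
|\cZ(J')\cap\cZ(J'')|\le\theta^2\ell+1 .
\]
\end{lemma}
\begin{proof}
Let $J'$ be a shortest interval, let $\lambda$ be its length, and take $\sigma^*\in J'$. At least $2R$ intervals lie on one side of $J'$. Discard the nearest $R$ of them. Among the next $R$ there is one, $J''$, on which $\Psi$ varies by at most $2\ell\Gamma/R$. For $\sigma^*+t\in J''$ we have $|t|\ge R\lambda$, and by Lemma~\ref{L:secant} each $v_i(t)$ varies by at most $\eta/3$ there.

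Let $\pi_{i,\tau}\in\cZ(J')\cap\cZ(J'')$. Its zero in $J'$ gives $|\pi_{i,\tau}(\sigma^*)|\le\Gamma\lambda\le\eta|t|/3$ for all these $t$. Hence
\[
\frac{\pi_{i,\tau}(\sigma^*+t)}{t}=\frac{\pi_{i,\tau}(\sigma^*)}{t}+\tau v_i(t)-1
\]
varies by at most $\eta$ on $J''$. It vanishes somewhere in $J''$, so its modulus is at most $\eta$ throughout $J''$. Now apply Lemma~\ref{L:few} at any fixed point of $J''$.
\end{proof}

\begin{theorem}\label{T:lasso-up}
Suppose that $G$ has order $\ell$ and condition number at most $\chi$, and let $\theta=(\chi-1)/(\chi+1)$. Then, for every $e$,
\[
\log_2\nu(G,e)\le\theta^2\ell+C\log(2\ell)\log(2\ell\chi).
\]
\end{theorem}
\begin{proof}
Rescale $G$ so that $\|I-G\|\le\theta$, and take $\Gamma=\sqrt\ell/(1-\theta)$. Set
\[
R'=4R+1\le C\ell^{5/2}\chi^2,\qquad j_0=\theta^2\ell+1,\qquad\nu_0=\lfloor2^{j_0+1}\rfloor+1 .
\]
We prove by induction on $h\ge0$ that a union $J$ of consecutive bounded cells with $|\cZ(J)|\le j_0+2^h$ contains fewer than $(R')^h\nu_0$ cells.

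Different cells have different sets of positive margins, and margins outside $\cZ(J)$ keep their sign on $J$. So $J$ contains at most $2^{|\cZ(J)|}$ cells, which settles $h=0$.

Let $h\ge1$ and suppose that $J$ contains at least $(R')^h\nu_0$ cells. Divide it into $R'$ consecutive intervals of at least $(R')^{h-1}\nu_0$ cells each. The two intervals given by Lemma~\ref{L:two} satisfy
\[
|\cZ(J')|+|\cZ(J'')|\le|\cZ(J)|+j_0\le2j_0+2^h .
\]
One of them contradicts the induction hypothesis.

Finally, take $h=\lceil\log_2(2\ell)\rceil$ and let $J$ be the union of all bounded cells. There is one unbounded cell, so $\nu(G,e)\le(R')^h\nu_0$.
\end{proof}

\begin{remark}\label{R:noise}\rm
Theorem~\ref{T:lasso-up} applies to \eqref{P:main}, with arbitrary noise, on any range of $\sigma$ in which the flagged observations stay inside a fixed set $U$ with $\|H_{UU}\|\le\delta<1$. Indeed, \eqref{P:s} restricted to $U$ has the form \eqref{P:lasso} with $\ell=|U|$ and $\chi=1/(1-\delta)$.
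\end{remark}

To treat the whole path we must also control the flagged observations that are not outliers.

\begin{lemma}\label{L:clean}
In \eqref{P:lasso}, suppose that $\|I-G\|\le\theta<1$ and that $e$ vanishes outside a set $M$ of $k$ indices. Then $\sum_{i\notin M}b_i(\sigma)^2\le\mu k\sigma^2$, where $\mu=\theta^2/(1-\theta^2)$.
\end{lemma}
\begin{proof}
Take $\sigma^*=0$ and $t=\sigma$, and note that $s(0)=w(0)=e$. For $i\notin M$ we have $v_i=u_i+b_i/\sigma$ with $u_ib_i\ge0$. Let
\[
a^2=\sum_{i\in M}v_i^2+\sum_{i\notin M}u_i^2,\qquad\beta^2=\sum_{i\notin M}b_i^2/\sigma^2 .
\]
By \eqref{E:basic}, $\sqrt{a^2+\beta^2}\le\|v\|_2\le\theta\|u\|_2\le\theta(a+\sqrt k)$. The claim follows from \eqref{E:CS}.
\end{proof}

\begin{theorem}\label{T:upper}
Let $\delta_{2k}(X)\le\delta<1$, and suppose that $\mu$ in \eqref{E:params} satisfies $\mu\le1-1/k$. If $y=Xf+e$ with $\|e\|_0\le k$, then \eqref{P:main} has a unique solution for every $\sigma>0$, and
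\[
\log_2\nu(X,y)\le\mu k+C\log^2k .
\]
\end{theorem}
\begin{proof}
After rescaling $\sigma$, problem \eqref{P:s} has the objective of \eqref{P:lasso} with the positive semidefinite matrix $G=(1+\theta)(I-H)$. Fix $M\supset\spt e$ with $|M|=k$. Call $U$ \emph{admissible} if $M\subset U\subset N$ and $|U|\le2k$. For such $U$, let $(s^U,b^U)$ be the solution for the data $(G_{UU},e_U)$, and note that $\|I-G_{UU}\|\le\theta$. Put $\zeta=1/(4k)$. By Lemma~\ref{L:clean},
\begin{equation}\label{E:count}
\big|\{i\in U\setminus M\mid|b_i^U|\ge(1-\zeta)\sigma\}\big|\le\frac{\mu k}{(1-\zeta)^2}<\mu k+1\le k .
\end{equation}

We first fix $\sigma$. Let $s$ minimize the objective among all vectors supported in some admissible set, and let $b=G(e-s)$. Then $(s_U,b_U)=(s^U,b^U)$ for every admissible $U\supset\spt s$. By \eqref{E:count}, $M\cup\spt s$ has at most $2k-1$ elements, so it remains admissible after adding any index. Hence the optimality condition holds at every index, and $s$ solves the full problem.

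The set $V=\{i\notin M\mid|b_i|\ge(1-\zeta)\sigma\}$ contains $\spt s\setminus M$. It has fewer than $k$ elements, since otherwise $k$ of them, chosen to include $\spt s\setminus M$, would violate \eqref{E:count}. So $U(\sigma)=M\cup V$ is admissible, and \eqref{E:count} gives
\begin{equation}\label{E:size}
|U(\sigma)|<(1+\mu)k+1\le2k .
\end{equation}
All solutions share the same $b$ and are therefore supported in $U(\sigma)$, where the objective is strictly convex. This proves uniqueness.

We now let $\sigma$ vary. Apply Lemma~\ref{L:secant} to an admissible $U$, with $\sigma^*=0$ and $\Gamma=\sqrt{2k}/(1-\theta)$. Here $b^U(\sigma)/\sigma=-G_{UU}u(\sigma)$, and
\[
\Psi(\sigma)=2\sum_{i\in M}\min\{\Gamma,|e_i|/\sigma\}
\]
does not depend on $U$. Since $\theta<1/\sqrt2$, we can divide $]0,+\infty[$ into at most $Ck^{5/2}$ intervals on each of which $b^U(\sigma)/\sigma$ varies by at most $\zeta$, simultaneously for all admissible $U$.

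Let $J$ be one of these intervals, take $\sigma_0\in J$, and put $U=U(\sigma_0)$. For $i\notin U$, the set $U'=U\cup\{i\}$ is admissible and $|b_i^{U'}(\sigma_0)|<(1-\zeta)\sigma_0$. Hence $|b_i^{U'}(\sigma)|<\sigma$ on $J$. Thus $s_i^{U'}=0$ on $J$, and $s^U$, extended by zero, satisfies the optimality condition at $i$. As $i$ is arbitrary, $s^U$ solves the full problem throughout $J$.

By \eqref{E:size}, $\theta^2|U|\le\theta^2(1+\mu)k+1=\mu k+1$. Apply Theorem~\ref{T:lasso-up} with $\chi=(1+\theta)/(1-\theta)<6$, and sum over the intervals.
\end{proof}

\section{Designs attaining the bounds}\label{S:lower}
We work with the system \eqref{E:system}. Say that $(K,e)$ \emph{enumerates} an index set $S$ on an interval $J$ if, for every $S'\subset S$, there is an open subinterval of $J$ on which $s_j>0$ for $j\in S'$ and $|b_j|<\sigma$ for $j\in S\setminus S'$. By \eqref{E:const}, the path then has at least $2^{|S|}$ pieces.

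The underlying mechanism is Murty's triangular complementarity problem \cite{Murty}, of which Fathi \cite{Fathi} gave a symmetric version. We use a symmetric version that is close to the identity. It is driven by a set $A$ of indices that remain flagged and hold the margins of $S$ almost stationary. For $S=\{1,\dots,r\}$ and $0<\eps\le6^{-r-1}$, define
\begin{equation}\label{E:Td}
T_{jj}=1,\qquad T_{ij}=2\eps^{|i-j|}\quad(i\ne j),\qquad d_j=\eps^j\qquad(i,j\in S).
\end{equation}

\begin{lemma}\label{L:fold}
Let $K$ be positive definite and indexed by the disjoint union $S\cup A$. Suppose that, for some $\kappa>0$, all entries of $K_{SS}/\kappa-T$ and of $(K\one)_S/\kappa-d$ have modulus at most $\eps^{r+1}$. Set
\[
e^h=K\one+\kappa\Big(\one_A+h\sum_{j\in S}2^{r-j}\eps^j\one_{\{j\}}\Big),\qquad J_h=[1,1+2^rh].
\]
For all sufficiently small $h>0$, the pair $(K,e^h)$ enumerates $S$ on $J_h$. Moreover, $b(\sigma)\to\one$ uniformly on $J_h$ as $h\to0$.
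\end{lemma}
\begin{proof}
We may assume that $\kappa=1$. For $h=0$ and $\sigma=1$ the solution is $b=\one$, $s=\one_A$. Continuity gives the last assertion. It also shows that, for small $h$, we have $s_A>0$ and $b_S>0$ on $J_h$, whence $b_A=\sigma\one$ and $s_S\ge0$.

Write $\sigma=1+ht$ with $0\le t\le2^r$. For $j\in S$, the numbers $\sigma-b_j$ and $s_j$ are nonnegative and at least one is zero. They therefore equal $h\eps^j\rho_j^+$ and $h\eps^j\rho_j^-$ for some $\rho_j\in\RR$. Dividing row $j$ of $s=e^h-Kb$ by $h\eps^j$ gives
\[
\rho_j^-=2^{r-j}-t\,\eps^{-j}(K\one)_j+\sum_{i\in S}K_{ji}\eps^{i-j}\rho_i^+ .
\]
The factor $\eps^{-j}(K\one)_j$ is within $\eps$ of $1$. The coefficient $K_{ji}\eps^{i-j}$ is within $\eps$ of $2$, $1$ or $0$ according as $i<j$, $i=j$ or $i>j$. Thus
\begin{equation}\label{E:rec}
\rho_j=t-2^{r-j}-2\sum_{i<j}\rho_i^++\xi_j,\qquad|\xi_j|\le\eps\Big(2^r+\sum_{i\in S}\rho_i^+\Big).
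\end{equation}

Let $\bar\rho$ solve this recursion with $\xi=0$. Then $\bar\rho_j=t_j-2^{r-j}$, where
\[
t_1=t,\qquad t_{j+1}=t_j-2(t_j-2^{r-j})^+ .
\]
Step $j$ folds $[0,2^{r-j+1}]$ onto its left half and preserves the distance to the integers. Unfolding the steps shows that the $2^r$ open unit intervals of $[0,2^r]$ carry the $2^r$ different sign vectors of $\bar\rho$. On their middle halves, $|\bar\rho_j|\ge1/4$ for every $j$. Also $\sum_j\bar\rho_j^+\le2^r$.

By induction from \eqref{E:rec}, $|\rho_j-\bar\rho_j|\le3^{j-1}\|\xi\|_\infty$. Hence $D=\|\rho-\bar\rho\|_1$ satisfies
\[
D\le\tfrac12\,3^r\eps\,(2^{r+1}+D)\le\tfrac16+\tfrac1{24}D .
\]
So $D<1/4$, and $\rho$ has the signs of $\bar\rho$ on those middle halves.
\end{proof}

We now choose $K$. For $|A|=a\ge1$, consider the matrices indexed by $S\cup A$
\[
K^\eps=\begin{pmatrix}T&\frac1a(d-T\one)\one^\top\\[2pt]\frac1a\one(d-T\one)^\top&(1+\frac{2r}a)I\end{pmatrix},\qquad
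K^0=\begin{pmatrix}I&-\frac1a\one\one^\top\\[2pt]-\frac1a\one\one^\top&(1+\frac{2r}a)I\end{pmatrix}.
\]
We have $K^\eps_{SS}=T$, $(K^\eps\one)_S=d$, and $K^\eps\to K^0$ as $\eps\to0$. On the span of $\one_S$ and $\one_A$, the eigenvalues of $K^0$ are
\begin{equation}\label{E:eig}
\Big(1+\frac ra\Big)\Big(1\pm\sqrt{\frac r{r+a}}\Big).
\end{equation}
Any other eigenvalue equals $1$ or $1+2r/a$, and both of these numbers lie between the two in \eqref{E:eig}. So Lemma~\ref{L:fold} applies to $K^\eps$ for small $\eps$.

\begin{theorem}\label{T:lasso-low}
Let $\chi>1$, $\theta=(\chi-1)/(\chi+1)$ and $\ell\ge1$. There are a positive definite $G$ of order $\ell$ and condition number at most $\chi$, and a vector $e$, such that $\log_2\nu(G,e)\ge\theta^2\ell-1$.
\end{theorem}
\begin{proof}
Let $r=\lceil\theta^2\ell\rceil-1$, which we may assume to be positive, and let $a=\ell-r$. Since $r/\ell<\theta^2$, \eqref{E:eig} shows that $K^\eps$ has condition number less than $\chi$ for small $\eps$. Take $G=(K^\eps)^{-1}$ and apply Lemma~\ref{L:fold}.
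\end{proof}

Theorems~\ref{T:lasso-up} and~\ref{T:lasso-low} show that the worst-case growth per variable is exactly $2^{\theta^2}$. As $\chi\to\infty$ this tends to $2$. The base $3$ of Theorem~\ref{T:MY} requires $\log\chi$ to be at least of order $\ell/\log\ell$.

The next two lemmas turn a pair $(K,e)$ into a regression problem.

\begin{lemma}\label{L:reduce}
Let $y=Xf+e$ with $\spt e\subset W\subset N$. Suppose that $B=\sum_{i\notin W}x_ix_i^\top$ is invertible, and let $(b,s)$ solve \eqref{E:system} for $K=I+X_WB^{-1}X_W^\top$ and $e_W$. If $g=B^{-1}X_W^\top b$ satisfies $|x_i^\top g|<\sigma$ for all $i\notin W$, then \eqref{P:main} has a unique solution, with $\hat g=f+g$, $\hat b_W=b$ and $\hat s_W=s$.
\end{lemma}
\begin{proof}
The residual of $f+g$ is $e_W-(K-I)b=b+s$ on $W$, and $-x_i^\top g$ at $i\notin W$. Extend $b$ by the latter values and $s$ by zero. Since $X_W^\top b-Bg=0$, conditions \eqref{E:opt} hold. Every solution has the same $\hat b$, so its $\hat s$ vanishes outside $W$. As $B$ is invertible, this determines $\hat g$.
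\end{proof}

\begin{lemma}\label{L:design}
For each $\omega\in\,]0,1[$ there is a constant $C_\omega$ with the following property. Let $K\succeq I$ have order $p\le2k$, and let $Y=(K-I)^{1/2}$. Suppose that $(K,e)$ enumerates $r$ indices on $J=[1,\sigma_1]$, and that $\|Y(b(\sigma)-b(1))\|_2\le1/2$ on $J$. Then there is a matrix $Q$ with $p$ orthonormal columns such that
\begin{enumerate}
\item $Q$ has at most $C_\omega k+4\,b(1)^\top Kb(1)$ rows, and $\|Q_U\|^2\le\omega$ whenever $|U|\le2k$;
\item for $X=\binom YQ$ and $y=Xf+\binom e0$, we have $\nu(X,y)\ge2^r$ and $\delta_{2k}(X)\le1-(1-\omega)/\|K\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The singular values of an $a\times p$ standard Gaussian matrix, $a\ge p$, lie within $\sqrt p+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take such a matrix $\Phi$ with $2kL$ rows, where $L$ is a large integer. With positive probability, its least singular value is at least $\sqrt{kL}$ and each of its at most $(3L)^{2k}$ submatrices of $2k$ rows has norm at most $C\sqrt{k\log L}$. For a suitable $L$ depending only on $\omega$, the matrix $Q_0=\Phi(\Phi^\top\Phi)^{-1/2}$ therefore satisfies the norm bound in (i).

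Let $g_1=Yb(1)$. Replace row $i$ of $Q_0$ by $n_i=\lfloor4(Q_0g_1)_i^2\rfloor+1$ copies, each divided by $\sqrt{n_i}$. The resulting matrix $Q$ still has orthonormal columns and satisfies the norm bound. It has at most $4\|g_1\|_2^2$ additional rows, which proves (i).

By construction $\|Qg_1\|_\infty<1/2$, so $\|QYb(\sigma)\|_\infty<1\le\sigma$ on $J$. Lemma~\ref{L:reduce}, with $B=I$, gives $\nu(X,y)\ge2^r$. Finally, $\|Xg\|_2^2=g^\top Kg$, while $\|Xg\|_{2,U}^2\le g^\top Kg-(1-\omega)\|g\|_2^2$ for $|U|\le2k$.
\end{proof}

To reach the exponent $\mu k$, we make the enumerated observations free of error. This is possible because any part $q$ of the vector $e$ can be transferred to one new coordinate. Given $e_0,\kappa_0>0$, put
\begin{equation}\label{E:border}
\psi=\binom1{-q/e_0},\qquad\widetilde K=\begin{pmatrix}0&0\\0&K\end{pmatrix}+\kappa_0\psi\psi^\top,\qquad\tilde e=\binom{e_0}{e-q}.
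\end{equation}
The matrix $\widetilde K$ is positive definite. If $(b,s)$ solves \eqref{E:system} for $(K,e)$ and
\[
b_0=\frac{e_0}{\kappa_0}+\frac{q^\top b}{e_0},
\]
then $\tilde e=\widetilde K\binom{b_0}b+\binom0s$. Hence $\binom{b_0}b$ and $\binom0s$ form the solution for $(\widetilde K,\tilde e)$ whenever $|b_0|\le\sigma$.

\begin{theorem}\label{T:lower}
Let $0<\delta<2\sqrt2-2$, and let $r$ be an integer with $1\le r<\mu(k-1)$. There are a design $X$ with $\delta_{2k}(X)\le\delta$ and a vector $e$ with $\|e\|_0\le k$ such that $\nu(X,Xf+e)\ge2^r$ for every $f$. If $r\le(1-\beta)\mu(k-1)$ with $\beta>0$, one can take $n\le C_{\delta,\beta}\,k$.
\end{theorem}
\begin{proof}
Take $a=k-1$. Then $r/(r+a)<\mu/(1+\mu)=\theta^2$. By \eqref{E:eig}, the condition number of $K^0$ is less than $(1+\theta)/(1-\theta)=1/(1-\delta)$.

Apply Lemma~\ref{L:fold} to $K^\eps$, with $h\le2^{-r}$. Let $q$ agree with $e^h$ on $S$ and vanish on $A$, so that $|q_j|\le2\eps^j$. Use \eqref{E:border} with $e_0=1/2$ and $\kappa_0=1$. For small $\eps$ we have $|b_0|<1$ on $J_h$, so $(\widetilde K,\tilde e)$ enumerates $S$. The vector $\tilde e$ vanishes on $S$ and thus has at most $k$ nonzero entries.

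As $\eps\to0$, the matrix $\widetilde K$ tends to $\operatorname{diag}(1,K^0)$, which has the same condition number as $K^0$. Fix a small $\eps$, and rescale $\widetilde K$ and $\tilde e$ so that the least eigenvalue is $1$. Then $\|\widetilde K\|\le(1-\omega)/(1-\delta)$ for some $\omega>0$ independent of $h$. The order of $\widetilde K$ is $k+r\le2k$, and Lemma~\ref{L:design} applies once $h$ is small. This gives the design.

Under the additional hypothesis, $\omega$ can be chosen to depend only on $\delta$ and $\beta$. The bound on $n$ then follows from Lemma~\ref{L:design}(i), because $\|b(1)\|_\infty\le1$.
\end{proof}

Taking $r=\lceil\mu(k-1)\rceil-1$ and using Theorem~\ref{T:upper}, we obtain \eqref{E:answer} in the following form.

\begin{corollary}\label{C:main}
If $0<\delta<1$ and $\mu=\delta^2/(4(1-\delta))\le1-1/k$, then
\[
\mu k-2\le\log_2\nu^*(k,\delta)\le\mu k+C\log^2k .
\]
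\end{corollary}

\begin{remark}\rm
The proof of Theorem~\ref{T:upper} uses only that $G$ is positive semidefinite and that $\|I-G_{UU}\|\le\theta$ for $|U|\le2k$. The same two bounds, with $\mu=\theta^2/(1-\theta^2)$, therefore describe the longest Lasso path in noiseless compressed sensing of $k$-sparse vectors with restricted isometry constant $\theta$ of order $2k$.
\end{remark}

The bound in Corollary~\ref{C:main} does not depend on $n$. No such bound can be given in terms of the leverage constants.

\begin{theorem}\label{T:one}
For every $\beta\in\,]0,1/2[$ there is $c>0$ with the following property. For arbitrarily large $n$ there are a design $X$ with $n$ rows, an integer $k\ge cn$ with $c_k(X)\ge1-\beta$, and a vector $e$ with a single nonzero entry, such that $\nu(X,Xf+e)\ge2^{cn}$.
\end{theorem}
\begin{proof}
Take $a=r$, and apply Lemma~\ref{L:fold} to $K=4K^\eps$ with $\kappa=4$. For small $\eps$ and $h$, \eqref{E:eig} gives $2I\preceq K\preceq14I$. Also $e^h$ is close to $12\cdot\one_A$, so $\|e^h\|_1\le13r$.

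Use \eqref{E:border} with $q=e^h$, $e_0=39r$ and $\kappa_0=117r$. Then $\|q\|_1/e_0\le1/3$, and $|b_0|\le(1+\sigma)/3<\sigma$ on $J_h$. Thus $(\widetilde K,\tilde e)$ enumerates $r$ indices, and $\tilde e$ has one nonzero entry. For $v=(v_0,v')$ we have
\[
\|v\|_2^2\le2(\psi^\top v)^2+\tfrac{11}9\|v'\|_2^2\le v^\top\widetilde Kv\le\big(\tfrac{16}9\kappa_0+28r\big)\|v\|_\infty^2=236\,r\|v\|_\infty^2 .
\]
In particular $\widetilde K\succeq I$. For small $h$, Lemma~\ref{L:design} with $k=p=2r+1$ gives a design with $n=O_\omega(r)$ rows and at least $2^r$ pieces.

The last display also yields $\|Yg\|_1=\max_{\|v\|_\infty\le1}(Yv)^\top g\le16\sqrt r\,\|g\|_2$. Applying \eqref{E:spread} to $Qg$, we find
\[
1-c_k(X)\le\frac{16\sqrt r+\sqrt{k\omega}}{(1-\omega)\sqrt{2k/\omega}}\le\frac{17\sqrt\omega}{1-\omega}.
\]
This is at most $\beta$ for a suitable $\omega$ depending only on $\beta$.
\end{proof}

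\section{Long paths for Gaussian designs}\label{S:gauss}
Lemma~\ref{L:fold} requires exponentially precise relations among the entries of $K$. For a random design, the choice of the positions and signs of the outliers is rich enough to produce them.

\begin{theorem}\label{T:gauss}
Fix $\alpha\in\,]0,1[$. Let $n\to\infty$, with $(\log n)^3\le p\le n^{1/12}$ and $1\le r=o(\sqrt p)$, and let $X$ have independent standard normal entries. With probability tending to $1$, there is a vector $e$ with $\|e\|_0\le\alpha n$ such that $\nu(X,Xf+e)\ge2^r$.
\end{theorem}
\begin{proof}
All estimates below hold with probability tending to $1$. Let $L=\lfloor\alpha n/10\rfloor$. Reserve the rows in $S=\{1,\dots,r\}$, then $3L$ disjoint pairs of rows, and then $3L$ single rows. The set $A$ will consist of the single rows and one row of each pair. Thus $W=S\cup A$ has $r+6L\le\alpha n$ elements. Put
\[
n'=n-r-6L,\qquad\kappa=1+p/n',\qquad\eps=6^{-r-1}/n,
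\]
and define $T$ and $d$ by \eqref{E:Td}. Note that $\eps^{r+1}=\exp(-o(p))$.

We first define the values at which we aim. Since $\EE\|X_SX_S^\top-pI\|_F^2=r(r+1)p=o(p^2)$, the right inverse $X_S^\dagger=X_S^\top(X_SX_S^\top)^{-1}$ has squared norm at most $2/p$. Set
\[
\Delta=X_S^\dagger\big(pI+n'\kappa(T-I)-X_SX_S^\top\big)(X_S^\dagger)^\top .
\]
Then $\|\Delta\|_F=o(1)$. The matrix $B^*=n'(I+\Delta)^{-1}$ and the vector $g^*=X_S^\dagger(\kappa d-\one)$ satisfy
\begin{equation}\label{E:targets}
I+X_S(B^*)^{-1}X_S^\top=\kappa T,\qquad\one+X_Sg^*=\kappa d .
\end{equation}
Moreover $\|B^*-n'I\|_F=o(n)$ and $\|g^*\|_2^2\le2r/p$. As $g^*$ depends only on $X_S$,
\begin{equation}\label{E:small}
\max_{i\notin S}|x_i^\top g^*|\le2\sqrt{\log n}\,\|g^*\|_2=o(1).
\end{equation}

Next we choose $A$. Denote the reserved pairs by $(x_i',x_i'')$. The matrix $B=\sum_{i\notin W}x_ix_i^\top$ equals
\[
\bar B+\sum_{i=1}^{3L}\tau_i\,\tfrac12\big(x_i'x_i'^\top-x_i''x_i''^\top\big),
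\]
where the sign $\tau_i$ records which row of the pair stays outside $W$, and $\bar B$ does not depend on these signs. We have $\EE\|\bar B-n'I\|_F^2\le np(p+1)$, so $\|B^*-\bar B\|_F=o(n)$. By Lemma~\ref{L:signs}, some choice gives $\|B-B^*\|_F\le\exp(-p^2)$.

Now we choose the signs of the outliers. Changing the sign of a row together with its response does not affect $\nu$, so we may choose the signs of the rows in $A$. For the rows taken from pairs, choose signs so that their sum has norm at most $(\sum_i\|x_i\|_2^2)^{1/2}=o(n)$; random signs achieve this in mean square. The vectors $Bg^*$ and $X_S^\top\one$ also have norm $o(n)$. By Lemma~\ref{L:signs}, the signs of the single rows can then be chosen so that $\|X_W^\top\one-Bg^*\|_2\le\exp(-p^2)$.

Let $K=I+X_WB^{-1}X_W^\top$ and $g=B^{-1}X_W^\top\one$. Since $B,B^*\succeq I$, we have $\|g-g^*\|_2\le\exp(-p^2)$ and $\|B^{-1}-(B^*)^{-1}\|\le\exp(-p^2)$. By \eqref{E:targets}, the entries of $K_{SS}-\kappa T$ and $(K\one)_S-\kappa d$ are at most $2p\exp(-p^2)\le\eps^{r+1}$ in modulus. Lemma~\ref{L:fold} therefore provides $e^h$ such that $(K,e^h)$ enumerates $S$, with $b$ as close to $\one$ as we wish. By \eqref{E:small}, Lemma~\ref{L:reduce} applies throughout $J_h$ for small $h$.
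\end{proof}

For $\alpha<0.239$ these designs satisfy $m(X)\ge\alpha n$ with high probability \cite{DMT}, so the long path ends exactly at $f$. The contamination is chosen after the design is drawn, and hence there is no conflict with the smoothed analysis of \cite{LS}.

\section{Conclusions}\label{S:conclusions}
The conditions that make $\ell_1$ minimization exact do not make the passage from least squares to $\ell_1$ minimization orderly. Under a restricted isometry condition, every subset of about $\delta^2k/(4(1-\delta))$ error-free observations can be flagged in turn, and no path is longer than this by more than a quasi-polynomial factor. The leverage constants, although they decide exact recovery, do not prevent an exponential path even for one outlier.

In our examples the changes occur in a very short range of thresholds and have very small amplitude. They affect exact path following and the list of declared outliers, but they are no obstacle to approximating the estimator.

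We have not determined whether the term $\log^2k$ can be reduced to $\log k$. With noise, our upper bound is limited to the situation of Remark~\ref{R:noise}. It also remains to decide whether Theorem~\ref{T:gauss} extends to $p$ proportional to $n$.

\appendix
\section{Signed sums of random vectors}
The following lemma uses the second moment method familiar from random partitioning and vector balancing; see \cite{Lueker,Costello} for results of this kind.

\begin{lemma}\label{L:signs}
Let $L\to\infty$, with $p\ge(\log L)^3$ and $p^{12}=O(L)$. Let $x',x''$ be independent standard normal vectors in $\RR^p$. Let $\xi_1,\dots,\xi_{3L}$ be independent copies either of $x'$, or of $\frac12(x'x'^\top-x''x''^\top)$ in the space of symmetric matrices. Write $|\cdot|$ for the Euclidean or Frobenius norm. With probability tending to $1$, every point $t$ of the space with $|t|\le L/2$ lies within $\zeta=\exp(-p^2)$ of a sum $\sum_i\tau_i\xi_i$ with $\tau_i=\pm1$.
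\end{lemma}
\begin{proof}
Let $D\le p^2$ be the dimension. In the matrix case, $\xi_i=\frac12(u_iv_i^\top+v_iu_i^\top)$, where $u_i,v_i=(x_i'\pm x_i'')/\sqrt2$ are independent standard normal vectors. For a symmetric $\Phi$ we then have $\langle\Phi,\xi_i\rangle=u_i^\top\Phi v_i$. In both cases
\[
\EE|\xi_i|^2\le p^2,\qquad\EE|\langle\Phi,\xi_i\rangle|\ge\tfrac2\pi|\Phi|,
\]
and $\max_i|\xi_i|\le2p$ with probability tending to $1$. Split the vectors into three blocks of $L$.

The first block gives a coarse approximation. By the symmetrization and contraction inequalities \cite{LT},
\[
\EE\sup_{|\Phi|=1}\Big|\sum_{i\le L}\big(|\langle\Phi,\xi_i\rangle|-\EE|\langle\Phi,\xi_i\rangle|\big)\Big|\le4p\sqrt L=o(L).
\]
Hence, with probability tending to $1$, the convex set $\sum_{i\le L}[-\xi_i,\xi_i]$ contains the ball of radius $L/2$. Each point of this set has a representation with at most $D$ coefficients different from $\pm1$, namely an extreme one. Rounding these coefficients gives a signed sum within $2p^3$ of the point.

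Consider now one of the other blocks. In the matrix case, condition on its vectors $u_i$. The $\xi_i$ are then independent centered Gaussian vectors, with covariances $\Sigma_i$ given by $\langle\Phi,\Sigma_i\Phi\rangle=\|\Phi u_i\|_2^2$. In the vector case $\Sigma_i=I$. In both cases, with probability tending to $1$,
\[
\tfrac L2I\preceq\Sigma:=\sum_i\Sigma_i\preceq2LI,\qquad\|\Sigma_i\|_F\le\operatorname{tr}\Sigma_i\le2p^2 .
\]
For each sign vector $\tau$, the vector $\Xi_\tau=\Sigma^{-1/2}\sum_i\tau_i\xi_i$ is standard normal. The cross-covariance of $\Xi_\tau$ and $\Xi_{\tau'}$ is
\[
\Lambda=\sum_i\tau_i\tau_i'\,\Sigma^{-1/2}\Sigma_i\Sigma^{-1/2}.
\]
A sum of Hilbert space vectors $a_i$ with independent uniform signs has norm larger than $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sum_i|a_i|^2))$ \cite{Pinelis}. So, for random $\tau$ and $\tau'$, we have $\|\Lambda\|_F>1/p$ with probability at most $2\exp(-L/(32p^6))$. By a union bound, there is a family $\mathcal F$ of $\lceil\exp(p^5)\rceil$ sign vectors, depending only on the $\Sigma_i$, in which every pair has $\|\Lambda\|_F\le1/p$.

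For such a pair, the joint covariance has determinant $\det(I-\Lambda^2)\ge1-p^{-2}$, and its inverse is within $O(1/p)$ of the identity. At arguments of norm at most $2$, the joint density is therefore at most $1+O(1/p)$ times the product of the marginal densities.

Let $\mathcal B$ be the ball of radius $\sqrt{L/2}$, and fix $t\in\mathcal B$. The region $\{a\mid|\Sigma^{1/2}a-t|\le\zeta/2\}$ lies in the ball of radius $2$ and contains a cube of side $\zeta/\sqrt{2LD}$. Its standard Gaussian measure $\gamma$ is thus at least $\exp(-2p^4)$ for large $L$. By Chebyshev's inequality, the probability that no $\Xi_\tau$ with $\tau\in\mathcal F$ falls in this region is at most
\[
\frac1{\gamma|\mathcal F|}+O(1/p)=o(1),
\]
uniformly in $t$.

Let $E_2$ and $E_3$ be the sets of points within $\zeta/2$ of a signed sum of the second and third block, respectively. By Fubini's theorem and Markov's inequality, each covers at least $7/8$ of the volume of $\mathcal B$ with probability tending to $1$. Let $|t|\le2p^3$. Since $2p^3\le\sqrt{L/2}/(2D)$ for large $L$, the set $\mathcal B\cap(t-\mathcal B)$ contains $(1-\frac1{2D})\mathcal B$, which has at least half the volume of $\mathcal B$. Hence $E_2$ meets $t-E_3$. The last two blocks thus approximate, within $\zeta$, every remainder that the first block can leave.
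\end{proof}

\end{document}
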